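\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Definable multifunctions and the subgradient inequality]{On definable multifunctions and the subgradient inequality: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{O-minimal structures, multifunctions, \L ojasiewicz inequality, Clarke subgradient}
\subjclass{32B20, 49J52, 26D10}

\begin{abstract}
We give short proofs of the two principal theorems of Denkowski and Pe\l szy\'nska on definable multifunctions. The definability and generic continuity of the distance between two closed multifunctions follow from one first-order formula and a cell decomposition. The \L ojasiewicz inequality for the Clarke subgradient of a subanalytic Lipschitz function follows from definable choice and the Puiseux expansion in one variable. Its proof uses no stratification, no Sard-type theorem and no previously known \L ojasiewicz inequality, and the assumption $\partial f(0)=\{0\}$ is not needed.
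\end{abstract}

\maketitle

\section{Introduction}

The word \textit{definable} refers to a fixed o-minimal structure on the real field (see \cite{vdD}, \cite{vdDM}). All norms are Euclidean. We shall be concerned with the following two notions.

\begin{dfn}
A multifunction $F\colon\Rz^m\to\mathscr{P}(\Rz^n)$ is \textit{definable} if its graph $\Gamma_F=\{(x,y)\mid y\in F(x)\}$ is definable, and \textit{closed} if all its values are closed. We write $\dom F=\{x\mid F(x)\neq\varnothing\}$.
\end{dfn}

\begin{dfn}[\cite{Cl}]\label{Clarke}
Let $f$ be a real Lipschitz function on an open subset of $\Rz^n$, and let $D_f$ be the set of points where $f$ is differentiable, which is dense by Rademacher's theorem. The \textit{Clarke subgradient} $\partial f(x)$ is the convex hull of the limits $\lim\nabla f(x_\nu)$, where $D_f\ni x_\nu\to x$. It is nonempty, and we put
$$
h(x):=\inf\{\|l\|\colon l\in\partial f(x)\}.
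$$
\end{dfn}

Denkowski and Pe\l szy\'nska single out two results of their paper \cite{DP}. The one they call central, Theorem 6.3, says that the distance between two closed definable multifunctions is a definable and generically continuous function. The one with the longest proof, Theorem 8.1, is the inequality $h\geq c|f|^\theta$, with $\theta<1$, for a subanalytic Lipschitz germ $f$. We reprove both in full, as Theorems \ref{metric} and \ref{subgradient}.

The proof of the first result in \cite{DP} passes through the Kuratowski convergence and the generic continuity theorem for multifunctions of \cite{DD} (cf. also \cite{DsP}). Neither is needed, because the distance is an ordinary real-valued definable function.

The main simplification concerns the second result. In \cite{DP} it rests on the Sard-type theorem of \cite{BDLS1}, on Whitney stratifications together with the projection formula of \cite{BDLS2}, and on a study of the semi-continuity of $\partial f$ and $h$. The result is also contained in \cite{BDLS2}, Corollary 16. There Bolte, Daniilidis, Lewis and Shiota take a Whitney stratification of the graph, prove the projection formula, and apply Kurdyka's gradient inequality \cite{K} on every stratum. We replace all of this by a single application of the ordinary chain rule (Lemma \ref{curve}).

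Two ideas are borrowed. Following a curve on which the gradient is almost minimal in each level set is Kurdyka's method \cite{K}; versions of it are used in \cite{BDL} for the limiting subdifferential, and in \cite{DP}. Approximating a curve by curves of differentiability points goes back at least to \cite{BDL0} and \cite{BDLS1}. The latter paper is the closest to our argument and relies on Paw\l ucki's Puiseux theorem with parameters. The step that we have not found in the literature is to tie the accuracy of the approximation to the level: at the level $f=t$ we allow an error $t^2$, and we control the gradient in one direction only. One auxiliary curve is then enough, and no parameter appears.

\section{Preliminaries}

A set described by a first-order formula in terms of definable sets is definable. This applies in particular to closures, derivatives and infima. Apart from this we use the following three textbook facts.

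\begin{thm}[Definable choice, \cite{vdD} Ch.~6, (1.2)]\label{choice}
For a definable multifunction $F$ there is a definable map $s$ on $\dom F$ with $s(x)\in F(x)$ for all $x\in\dom F$.
\end{thm}

\begin{thm}[\cite{vdD} Ch.~3, (2.11) and Ch.~4, \S1]\label{cells}
The domain of a definable function has a finite partition into definable sets on each of which the function is continuous. For nonempty definable sets $X,Y$ one has $\dim(\overline{X}\setminus X)<\dim X$ and $\dim(X\times Y)=\dim X+\dim Y$. The dimension of a finite union of definable sets is the largest of their dimensions.
\end{thm}

The globally subanalytic sets form an o-minimal structure $\Rz_{\mathrm{an}}$, which contains all bounded subanalytic sets (see \cite{vdDM}).

\begin{thm}[Puiseux expansion, see e.g. \cite{V} Proposition 1.8.4]\label{Puiseux}
If $u\colon(0,\varepsilon)\to\Rz^n$ is bounded and definable in $\Rz_{\mathrm{an}}$, then for some integer $q\geq1$ and all small $t>0$ it is the sum of a convergent series $u(t)=\sum_{\nu\geq0}a_\nu t^{\nu/q}$.
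\end{thm}

We may double $q$, and so assume $q\geq 2$. Differentiating term by term, we see that such a map $u$ is $\mathscr{C}^1$ for small $t>0$ and that, as $t\to0^+$,
\begin{gather}
u'(t)=O(t^{-\theta}),\quad\text{where }\theta=1-1/q\in(0,1),\label{P1}\\
u(t)=O(t^2)\ \Longrightarrow\ u'(t)=O(t).\label{P2}
\end{gather}

\section{The distance between closed multifunctions}

Let $\mathcal{F}_n$ be the family of all closed subsets of $\Rz^n$. For nonempty compact sets $S,T$, the Hausdorff distance $\dist_H(S,T)$ is the least $r$ such that
\begin{equation}\label{H}
(\forall z\in S\ \exists w\in T\colon\|z-w\|\leq r)\ \wedge\ (\forall w\in T\ \exists z\in S\colon\|z-w\|\leq r).
\end{equation}

Theorem 6.3 of \cite{DP} concerns a metric on $\mathcal{F}_n$ that extends $\dist_H$. In the proof given there, this means the Hausdorff metric of the one-point compactification. The words can also be taken literally, and we treat both readings at once.

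Let $p=(0,\dots,0,1)$ and let
$$
\sigma\colon\Rz^n\ni y\mapsto\frac{(4y,\|y\|^2-4)}{\|y\|^2+4}\in\mathbb{S}^n\setminus\{p\}
$$
be the inverse stereographic projection. For $A\in\mathcal{F}_n$ put
$$
\iota_1(A)=\sigma(A)\cup\{p\},\qquad
\iota_2(A)=\begin{cases}A\times\{2\},&A\text{ nonempty and compact},\\ \iota_1(A),&\text{otherwise}.\end{cases}
$$
These are nonempty compact subsets of $\Rz^{n+1}$. The map $\iota_1$ is injective, and so is $\iota_2$, since $\Rz^n\times\{2\}$ misses the sphere. Hence
$$
\dist_j(A,A'):=\dist_H(\iota_j(A),\iota_j(A')),\quad j=1,2,
$$
are metrics on $\mathcal{F}_n$. The first is exactly the metric $\dist_K$ of \cite{DP}. The second equals $\dist_H$ on nonempty compact sets.

\begin{thm}[cf. \cite{DP} Theorem 6.3]\label{metric}
Let $F\colon\Rz^m\to\mathscr{P}(\Rz^n)$ and $G\colon\Rz^k\to\mathscr{P}(\Rz^n)$ be closed definable multifunctions, and let $j\in\{1,2\}$. Then
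$$
g\colon\Rz^m\times\Rz^k\ni(x,x')\mapsto\dist_j(F(x),G(x'))\in\Rz
$$
is definable. If $X:=\dom F\times\dom G$ is nonempty, then $g|_X$ is continuous at every point outside a definable set $W\subset X$ with $\dim W<\dim\dom F+\dim\dom G$.
\end{thm}

\begin{proof}
The condition $z\in\iota_1(F(x))$ is the first-order formula
$$
z=p\ \vee\ \exists y\colon\big((x,y)\in\Gamma_F\wedge z=\sigma(y)\big).
$$
The condition $z\in\iota_2(F(x))$ is first-order as well, because ``$F(x)$ is nonempty and bounded'' is. The same holds for $G$. Substituting these formul{\ae} in \eqref{H} shows that $g$ is definable.

By Theorem \ref{cells}, we can partition $X$ into nonempty definable sets $X_1,\dots,X_N$ with every $g|_{X_i}$ continuous, and the set
$$
W:=X\cap\bigcup_{i=1}^N(\overline{X_i}\setminus X_i)
$$
satisfies $\dim W<\dim X=\dim\dom F+\dim\dom G$. A point of $X\setminus W$ lies in one $X_i$ and in the closure of no other. Thus $X_i$ is a neighbourhood of this point in $X$, and $g|_X$ is continuous there.
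\end{proof}

\begin{rem}
The first paragraph of the proof is the standard argument, which \cite{DP} carries out in several steps; see also \cite{W}, Section 3.1.

Continuity has to be understood relative to $X$, as it is in the proof in \cite{DP}. Indeed, if $\Gamma_F=\Gamma_G=\{(0,0)\}$, then $W$ must be empty and $g(0,0)=0$, whereas $g(x,0)$ is a positive constant for $x\neq0$.

It is well known that $\dist_1$ induces the Kuratowski convergence, but we have not used this. No literal extension of $\dist_H$ can induce it: the sets $\{0,\nu\}\subset\Rz$ converge to $\{0\}$ in the sense of Kuratowski, while their Hausdorff distance from $\{0\}$ is $\nu$. This is why the two readings require two metrics.
\end{rem}

\section{The \L ojasiewicz inequality for the Clarke subgradient}

We keep the notation of Definition \ref{Clarke}. The following is \cite{DP} Theorem 8.1 without the assumption $\partial f(0)=\{0\}$.

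\begin{thm}\label{subgradient}
For every subanalytic Lipschitz germ $f\colon(\Rz^n,0)\to(\Rz,0)$ there are a neighbourhood $U$ of $0$ and constants $c>0$, $\theta\in(0,1)$ such that, for all $x\in U$,
\begin{enumerate}
\item $0\in\partial f(x)$ implies $f(x)=0$;
\item $h(x)\geq c|f(x)|^\theta$.
\end{enumerate}
\end{thm}

An example shows both the difficulty and the way around it.

\begin{ex}
Let $f(x,y)=|x|+y^3$. On a small level $f=t>0$, the minimum of $h$ equals $3t^{2/3}$ and is attained only at $\gamma(t)=(0,t^{1/3})$. The curve $\gamma$ misses $D_f$, so the ordinary chain rule does not apply along it. Moreover $\|\nabla f\|\geq1$ on $D_f$, so the norms of nearby gradients do not approximate $h(\gamma(t))$. Their components in the direction of $\gamma'(t)$ do: at $\eta(t)=(t^2,t^{1/3})\in D_f$ this component is $3t^{2/3}$.
\end{ex}

Restrict $f$ to a small open ball $B$ centred at $0$, on which it is $L$-Lipschitz and has a bounded subanalytic graph. Until the end of the proof, definable means definable in $\Rz_{\mathrm{an}}$. The function $f$ is definable, hence so are $D_f$ and $\nabla f$, and we have $\|\nabla f\|\leq L$. By Carath\'eodory's theorem, $l\in\partial f(x)$ iff $l$ is a convex combination of $n+1$ vectors $l_i$ with $(x,l_i)$ in the closure of the graph of $\nabla f$. Therefore $\partial f$ and $h$ are definable.

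\begin{lem}\label{curve}
If $\gamma\colon(0,\varepsilon)\to B$ is definable and $f(\gamma(t))=t$ for all $t$, then
$$
h(\gamma(t))\,\|\gamma'(t)\|\geq\frac12,\quad 0<t\ll1.
$$
\end{lem}

\begin{proof}
Shrinking $\varepsilon$, we may assume that $\gamma$ is $\mathscr{C}^1$. Fix $t$. By the definition of $h$ and the Cauchy--Schwarz inequality, some $l\in\partial f(\gamma(t))$ satisfies
$$
\langle l,\gamma'(t)\rangle<h(\gamma(t))\|\gamma'(t)\|+t.
$$
The vector $l$ is a convex combination of limits of gradients at points tending to $\gamma(t)$, so one of these limits satisfies the same strict inequality. Hence there is a point $\eta(t)\in D_f$ with
\begin{equation}\label{eta}
\|\eta(t)-\gamma(t)\|\leq t^2,\qquad
\langle\nabla f(\eta(t)),\gamma'(t)\rangle<h(\gamma(t))\|\gamma'(t)\|+t.
\end{equation}
These conditions are definable, so by Theorem \ref{choice} we may take $t\mapsto\eta(t)$ definable.

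We have $\eta(t)-\gamma(t)=O(t^2)$ and, since $f$ is Lipschitz, $f(\eta(t))-t=O(t^2)$. By \eqref{P2},
$$
\eta'(t)=\gamma'(t)+O(t),\qquad (f\circ\eta)'(t)=1+O(t).
$$
As $f$ is differentiable at $\eta(t)$, the chain rule applies. Together with $\|\nabla f\|\leq L$ and \eqref{eta}, it gives
\begin{align*}
1+O(t)=\langle\nabla f(\eta(t)),\eta'(t)\rangle
&=\langle\nabla f(\eta(t)),\gamma'(t)\rangle+O(t)\\
&\leq h(\gamma(t))\|\gamma'(t)\|+O(t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{subgradient}]
We first prove (2) on a set $\{x\in B\mid 0<f(x)<\rho\}$ with $\rho\in(0,1)$. If $f\leq0$ on $B$, this set is empty. Otherwise $f(B)$ contains an interval $(0,\varepsilon)$, on which we consider the definable function
$$
\varphi(t):=\inf\{h(x)\mid x\in B,\ f(x)=t\}.
$$
By Theorem \ref{choice} there is a definable $\gamma\colon(0,\varepsilon)\to B$ with
$$
f(\gamma(t))=t,\qquad h(\gamma(t))<\varphi(t)+t.
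$$
It is bounded, so by \eqref{P1} we have $\|\gamma'(t)\|\leq Ct^{-\theta}$ for small $t$, with $C>0$ and $\theta\in(0,1)$. Lemma \ref{curve} now yields
$$
\varphi(t)>h(\gamma(t))-t\geq\frac{t^\theta}{2C}-t\geq\frac{t^\theta}{4C},\quad 0<t<\rho,
$$
if $\rho$ is small enough. Thus $h(x)\geq f(x)^\theta/(4C)$ whenever $0<f(x)<\rho$.

The same applies to $-f$, which has the same function $h$. Take the smaller of the two constants $c$, the smaller $\rho$ and the larger $\theta$. Since (2) is trivial where $f=0$, it then holds on the open set $U=\{x\in B\colon|f(x)|<\rho\}$, which contains $0$. Finally, (1) follows from (2), because $0\in\partial f(x)$ gives $h(x)=0$.
\end{proof}

\begin{rem}
The argument adapts to a Lipschitz function $f\colon B\to\Rz$ definable in any o-minimal structure, with the Monotonicity Theorem (\cite{vdDM} 4.1) in place of the Puiseux expansion. If $u=O(t^2)$ is definable, then each coordinate of $u'$ has a limit in $[-\infty,+\infty]$ at $0^+$, and this limit is zero by the mean value theorem. So Lemma \ref{curve} holds, with $o(1)$ in place of $O(t)$ in its proof.

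For the curve $\gamma$ chosen above, put $\psi(t)=\sum_i|\gamma_i(t)-\gamma_i(0^+)|$. The $\gamma_i$ are monotone near $0$, so $\psi'\geq\|\gamma'\|$ there. Moreover $t\psi'(t)\to0$, since this limit exists and $\psi'$ is integrable near $0$. Hence $\varphi(t)\psi'(t)\geq\frac12-t\psi'(t)\geq\frac14$ for small $t$, and therefore
$$
\psi'(f(x))\,h(x)\geq\tfrac14,\quad 0<f(x)\ll1.
$$
This is the Lipschitz case of the nonsmooth Kurdyka--\L ojasiewicz inequality of \cite{BDLS2}. That paper also covers lower semi-continuous functions, which lie outside the scope of both \cite{DP} Theorem 8.1 and the present proof.
\end{rem}

\end{document}
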